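# Finite-sample extreme value inference for heterogeneous independent data: A transfer theory for confidence bands

Claude

*Autonomous unpublished manuscript*

**Abstract**

Asymptotic theory suggests that procedures calibrated for i.i.d. data remain valid for independent heterogeneous data when the target is their average distribution. We prove a finite-sample form of this principle for every simultaneous band on the order statistics, with no assumption on the marginal distributions. Suppose that a band has error probability $\alpha$ for $n$ i.i.d. draws from the average distribution. If $\alpha\le 0.05$, its error probability under heterogeneity is at most $\alpha+2\alpha^{3/2}$. If $\alpha$ is below an absolute constant, which we do not compute, the worst case over all bands and marginal distributions is exactly $n\{1-(1-\alpha)^{1/n}\}$, for every $n$. The proof combines Gurvits' capacity inequality with a rigidity argument for Lorentzian polynomials. We deduce finite-sample confidence intervals for the extreme value index and extreme quantiles, under a known second-order bound and a known bound on the number of outliers. We also obtain intervals for the Expected Shortfall under a known first-order bound that allows infinite variance. No bound proportional to $\alpha$ holds for the exact i.i.d. interval based on the Hill estimator.

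**MSC 2020 subject classifications:** 62G15, 62G30, 62G32, 60E15

**Keywords:** Confidence band, Expected Shortfall, Heavy tails, Heterogeneity, Lorentzian polynomial, Order statistics

## 1 Background and main contributions

### 1.1 A transfer theorem for order statistics

Let $X_1,\ldots,X_n$ be independent real random variables with arbitrary distributions and order statistics $X_{1:n}\le\cdots\le X_{n:n}$. Their average distribution function is

$$F_n(t)=1-\overline F_n(t)=\frac1n\sum_{i=1}^n\mathbb P(X_i\le t).$$

Let $X_1^*,\ldots,X_n^*$ be i.i.d. with distribution function $F_n$. A statistician who ignores heterogeneity computes error probabilities from the $X_i^*$ and applies the resulting procedure to the $X_i$. We ask how wrong these error probabilities can be.

A *band* is a list of nonrandom intervals $I_1,\ldots,I_n$ of the real line, bounded or not. Its nominal and actual error probabilities are

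$$\alpha=\mathbb P(X^*_{j:n}\notin I_j\text{ for some }j),\qquad p=\mathbb P(X_{j:n}\notin I_j\text{ for some }j).$$

The event that the empirical distribution function stays between two given curves is of this form. Bands therefore cover the Kolmogorov–Smirnov statistic, weighted suprema of tail empirical and tail quantile processes, and the statistics of Berk and Jones [1979] and Dümbgen and Wellner [2023]. Put

$$\psi_n(\alpha)=n\{1-(1-\alpha)^{1/n}\},\qquad\text{so that}\qquad \alpha\le\psi_n(\alpha)\le-\log(1-\alpha).$$

**Theorem 1.1** (Transfer theorem for bands). *There is an absolute constant $\alpha_*>0$ such that the following statements hold for every $n$, all independent $X_1,\ldots,X_n$ and every band.*

*(i) If $\alpha\le0.05$, then $p\le\alpha+2\alpha^{3/2}$.*

*(ii) If $\alpha\le\alpha_*$, then $p\le\psi_n(\alpha)$. For every $n$ and every $\alpha\le\alpha_*$, equality is attained by some band and some independent sample.*

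The theorem needs no regular variation, continuity or similarity between the marginal distributions. It treats extreme, intermediate and central order statistics simultaneously.

By (i), a nominal 99% band always has coverage at least 98.8%, and a nominal 96.4% band always has coverage at least 95%. By (ii), at small levels the largest possible effect of heterogeneity is the difference between the Šidák and Bonferroni corrections, which is of order $\alpha^2$.

The constant $\alpha_*$ produced by our proof is small, and we do not prove (ii) at $\alpha=0.05$. Some restriction on $\alpha$ is necessary, as shown in Section 3.2.

### 1.2 Relation to existing theory for heterogeneous data

Hoeffding [1956] proved that, among sums of $n$ independent Bernoulli variables with a given mean, the binomial distribution gives the least probability to an integer interval containing the mean. This settles the question for the usual confidence interval for a single quantile.

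For the whole empirical process, the comparisons known to us lose constant factors. Bretagnolle [1981] compared convex functionals and deduced a Dvoretzky–Kiefer–Wolfowitz inequality with an extra factor $e$. Linear boundaries were studied by van Zuijlen [1978] and weighted suprema by Marcus and Zinn [1984]; see Shorack and Wellner [1986, Chapter 25]. Han and Niles-Weed [2024] and Liang and Han [2025] compare the full laws of the two unordered samples, with constants that depend on the family of marginal distributions. To our knowledge, Theorem 1.1 is the first comparison valid for all bands and all marginal distributions in which the worst ratio $p/\alpha$ tends to 1 as $\alpha\to0$.

The asymptotic version of the principle is that heterogeneity reduces variances [Stigler, 1976]. In extreme value theory, Einmahl et al. [2016] treated proportional tails, and Einmahl and He [2023] established the variance reduction for the Hill estimator under general heterogeneity. Einmahl and He [2026] exploit the same effect for quantiles.

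Our starting point is Daouia et al. [2026], who obtain Gaussian limits for the Hill, Weissman and Expected Shortfall estimators. Their results require a limit for the average tail, a limit for averaged products of tails, bias conditions, and a deterministic number $k\to\infty$ of top observations. For the empirical Expected Shortfall they also need an extreme value index $\gamma<1/2$, and they report poor Gaussian approximations near that boundary.

Theorem 1.1 gives validity without any limit theory. Since a band holds at all thresholds at once, thresholds within it may be selected after seeing the data. The resulting intervals do not exploit the variance reduction, so they can be longer than Gaussian intervals when the latter apply.

Two ingredients of the proof are borrowed. One is the theory of Lorentzian polynomials [Brändén and Huh, 2020, Anari et al., 2021]. The other is the extension of the van der Waerden inequality due to Gurvits [2009]. We read Gurvits' inequality as an exponential change of measure on the hidden labels of the i.i.d. sample, which leads to part (i). For part (ii), we show that when $p>\alpha$ the error probability is almost affine in suitable perturbations of the label frequencies. Its nonnegativity then limits its slope.

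Section 2 states a more general theorem and derives confidence intervals. Section 3 gives examples and shows where the principle stops. The proofs of the theorems are in Appendices A and B.

## 2 Finite-sample inference for heterogeneous data

### 2.1 Model and general result

Write $e_l$ for the $l$th coordinate vector. A set $J$ of vectors in $\mathbb N^q$ with coordinate sum $n$ is *M-convex* if it has the following exchange property. Whenever $\mu,\mu'\in J$ and $\mu_l>\mu'_l$, there is an index $l'$ with $\mu_{l'}<\mu'_{l'}$ and $\mu-e_l+e_{l'}\in J$.

**Theorem 2.1** (Transfer theorem for cell counts). *Let $X_1,\ldots,X_n$ be independent elements of a measurable space with a measurable partition $C_1,\ldots,C_q$, and let $J$ be M-convex. Let $p$ be the probability that the vector of cell counts is not in $J$. Let $\alpha$ be the same probability for $n$ i.i.d. draws from the average law. Then the inequalities of Theorem 1.1 hold.*

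Section B.1 shows that every band is of this form.

**Remark 2.1** (Multivariate data). Upper and lower bounds on the counts in finitely many sets, any two of which are nested or disjoint, also define an M-convex set [Murota, 2003]. Theorem 2.1 therefore covers, for example, simultaneous bands for the radial tails in disjoint angular sectors.

### 2.2 Confidence sets for the average distribution

Let $Q(s)=\inf\{t:F_n(t)\ge1-s\}$ for $0<s<1$. Choose numbers $a_j\le b_j$ such that i.i.d. standard uniform variables satisfy

$$\mathbb P(a_j\le U^*_{j:n}\le b_j\text{ for all }j)=1-\alpha .$$

We allow up to $N$ observations to be replaced by arbitrary values, which may depend on the whole sample. The bound $N\ge0$ is known. Let $Y_{(1)}\ge\cdots\ge Y_{(n)}$ be the resulting data in decreasing order. For a class $\mathcal Q$ of quantile functions, define

$$\mathcal C(\mathcal Q)=\{Q'\in\mathcal Q:\ Q'(b_j)\le Y_{(j-N)}\text{ and }Q'(a_j)\ge Y_{(j+N)}\text{ for all }j\}.$$

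A constraint is dropped if its rank lies outside $\{1,\ldots,n\}$ or its argument lies outside $(0,1)$.

**Corollary 2.1** (Simultaneous coverage). *If $Q\in\mathcal Q$, then $\mathbb P(Q\notin\mathcal C(\mathcal Q))$ obeys the upper bounds on $p$ in Theorem 1.1.*

The ranges of functionals over $\mathcal C(\mathcal Q)$ are thus simultaneous confidence sets. This projection device is classical for i.i.d. data [Anderson, 1969].

**Corollary 2.2** (Two classical inequalities). *Let $\widehat F_n$ be the empirical distribution function of independent $X_1,\ldots,X_n$. If $x>0$ and $2e^{-2x^2}\le\alpha_*$, then*

$$\mathbb P\Big(\sqrt n\sup_t|\widehat F_n(t)-F_n(t)|>x\Big)\le-\log(1-2e^{-2x^2}).$$

*If $0<\alpha\le\alpha_*$, then*

$$\mathbb P\big(1-\widehat F_n(t)>\overline F_n(t)/\alpha\text{ for some }t\big)\le\psi_n(\alpha).$$

For tail inference we use the following band, denoted by $\mathcal B(K)$, where $K\le n$. It leaves the ranks $j>K$ unconstrained. For $j\le K$ it has

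$$a_j=\frac jn e^{-\varepsilon_j},\qquad b_j=\frac jn e^{\varepsilon_j},\qquad \varepsilon_j=\tau\,\frac{1+\log\min(j,K/j)}{\sqrt j}.$$

The constant $\tau$ is chosen so that $\alpha=0.036$. It depends only on $n$ and $K$, and Theorem 1.1(i) guarantees coverage of at least 95%. Fix $s_0\in(0,1)$ for the rest of this section.

### 2.3 Application 1: Extreme value index and extreme quantiles

For known $\rho<0$ and $D>0$, let $\mathcal H(\rho,D)$ be the class of quantile functions such that, for some $c_0\in\mathbb R$ and some $\gamma=\gamma(Q)\in(0,D]$,

$$|\log Q(s)-c_0+\gamma\log s|\le Ds^{-\rho}\qquad\text{for }0<s\le s_0 .$$

This condition concerns the average distribution only.

**Theorem 2.2** (Index and extreme quantiles). *There are $c,C>0$, depending only on $\rho$, $D$ and $s_0$, with the following property. Let $Q\in\mathcal H(\rho,D)$ and $\max(N,1)\le k\le cn$. Use the band $\mathcal B(8k)$, and put*

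$$r=k^{-1/2}+N/k+(k/n)^{-\rho}.$$

*With probability at least $0.95$, the set $\mathcal C(\mathcal H(\rho,D))$ contains $Q$, and each of its elements $Q'$ satisfies*

$$|\gamma(Q')-\gamma(Q)|\le Cr,\qquad \Big|\log\frac{Q'(s)}{Q(s)}\Big|\le Cr\log\frac{ek}{ns}\quad\text{for all }s\le k/n.$$

*If $N=o(n)$, a suitable choice of $k$ makes $r$ of order*

$$r_n=n^{\rho/(1-2\rho)}+(N/n)^{-\rho/(1-\rho)}.$$

*This order is optimal for $\gamma$. Consider any interval with 95% coverage over i.i.d. samples from the class subject to $N$ replacements. For a clean Pareto sample with index $\gamma<D$ and large $n$, its length is at least a constant multiple of $r_n$ with probability at least $0.8$.*

For $N=0$, the rate is that of Hall and Welsh [1984].

### 2.4 Application 2: Tail Expected Shortfall

Let $\mathcal P(\gamma)$ be the class of quantile functions for which $s^\gamma Q(s)$ is positive and nondecreasing on $(0,s_0]$. This bounds the local tail index from above and involves no second-order condition. The Expected Shortfall at level $1-k/n$ is

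$$\mathrm{ES}(Q)=\frac nk\int_0^{k/n}Q(s)\,ds.$$

**Theorem 2.3** (Expected Shortfall with finite or infinite variance). *Let $\bar\gamma<1$ be known, let $N=0$, and use the band $\mathcal B(k)$ with $1\le k\le cn$, where $c>0$ depends only on $s_0$. Suppose that $Q\in\mathcal P(\gamma)$ for some unknown $\gamma\in(0,\bar\gamma]$. There is an event of probability at least $0.95$ on which $Q\in\mathcal C(\mathcal P(\bar\gamma))$. If $\gamma\ne1/2$, then on that event every $Q'\in\mathcal C(\mathcal P(\bar\gamma))$ satisfies*

$$\Big|\frac{\mathrm{ES}(Q')}{\mathrm{ES}(Q)}-1\Big|\le C\,k^{-\min(1/2,\,1-\gamma)},$$

*where $C$ depends only on $\gamma$ and $\bar\gamma$.*

*This order is optimal. Consider any interval with 95% coverage over i.i.d. samples from $\mathcal P(\bar\gamma)$. For a Pareto sample with index $\gamma$, its relative length is at least a constant multiple of $k^{-\min(1/2,1-\gamma)}$ with probability at least $0.8$.*

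**Remark 2.2** (On the role of the transfer theorem). Union bounds would give the same orders of length with larger constants. Theorem 1.1 allows the exact i.i.d. calibration of any band to be used, after a small adjustment of the level that does not depend on the band.

## 3 Examples and limits of the transfer principle

### 3.1 Models covered

The contamination, pooling, heterogeneous scales and omitted covariate models of Daouia et al. [2026] all have independent observations. Theorem 1.1 applies to each of them without their moment and bias conditions.

For instance, suppose that $\mathbb P(X_i>x)=x^{-1/\gamma_i}$ for $x\ge1$, with arbitrary $0<\gamma_i\le\gamma<1$. Then $x^{1/\gamma}\overline F_n(x)$ is nonincreasing on $[1,\infty)$. Hence $Q\in\mathcal P(\gamma)$ and Theorem 2.3 applies.

If the observations are only conditionally independent given a latent process, the results apply to the conditional average distribution. Other forms of serial dependence are not covered.

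### 3.2 Stratified samples

Let $X_i$ be uniform on $((i-1)/n,i/n)$, so that $F_n$ is uniform. For $a\le1/n$, the band requiring only $X_{1:n}\ge a$ has

$$\alpha=1-(1-a)^n,\qquad p=na=\psi_n(\alpha).$$

This proves the equality statement in Theorem 1.1(ii).

For even $n$, the band requiring only $X_{n/2+1:n}\le1/2$ has $p=1$, while $\alpha\to1/2$. Since $\psi_n(1/2)\le\log2<1$, part (ii) cannot hold at all levels.

### 3.3 The Hill estimator

Let $\widehat\gamma(k)=k^{-1}\sum_{j=1}^k\log(X_{n-j+1:n}/X_{n-k:n})$. For i.i.d. Pareto data, $k\widehat\gamma(k)/\gamma$ has the law of a $\mathrm{Gamma}(k,1)$ variable $G_k$. Let $c_{k,\alpha}$ be its upper $\alpha$-quantile.

**Proposition 3.1** (No transfer for the Hill pivot). *For every $C>0$, there are $k$, $n$, an arbitrarily small $\alpha$, and independent observations with an exactly Pareto average distribution such that*

$$\mathbb P(k\widehat\gamma(k)/\gamma>c_{k,\alpha})>C\alpha.$$

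*Proof.* Take $X_i=U_i^{-\gamma}$, where $k$ of the $U_i$ are uniform on $(0,k/n)$ and the others are uniform on $(k/n,1)$. Then $k\widehat\gamma(k)/\gamma$ is the sum of a $\mathrm{Gamma}(k,1)$ variable and the independent variable $k\log(nU_{k+1:n}/k)$. As $n\to\infty$, it converges in law to $G_k+k\log(1+E/k)$, where $E$ is an independent standard exponential variable.

For fixed $y$, we have $\mathbb P(G_k>c-y)/\mathbb P(G_k>c)\to e^y$ as $c\to\infty$. By Fatou's lemma, the limiting error probability divided by $\alpha$ has lower limit at least $\mathbb E(1+E/k)^k$ as $\alpha\to0$. This expectation tends to infinity with $k$. ∎

For $k=1$ and $\alpha=0.05$, the limiting error probability is $\mathbb E\min\{1,\alpha(1+E)\}\approx0.10$.

## Appendix A: Proof of Theorem 2.1

Throughout, $\|\cdot\|$ is the Euclidean norm. A vector is *centered* if its coordinates sum to zero.

### A.1 Lorentzian polynomials

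Lorentzian polynomials form a class of homogeneous polynomials with nonnegative coefficients, in which we include zero. We need only the following facts from Brändén and Huh [2020].

- **(L1)** If $J$ is M-convex, then $\sum_{\mu\in J}w^\mu/\mu!$ is Lorentzian. The support of a Lorentzian polynomial is M-convex (Theorems 3.10 and 2.25).
- **(L2)** The class contains all linear forms with nonnegative coefficients. It is closed under linear substitutions with nonnegative coefficients, derivatives in nonnegative directions, and products (Theorem 2.10 and Corollaries 2.11 and 2.32).
- **(L3)** A Lorentzian quadratic form has at most one positive eigenvalue. If $\sum_j\binom lj v_js^jt^{l-j}$ is Lorentzian, then $(v_j)$ is log-concave with no internal zeros (Example 2.26).

Let $P_i$ be the law of $X_i$, and call $i$ its *label*. A *design* is a list $H=(h_1,\ldots,h_n)$ of probability vectors on the labels. It generates $n$ independent observations, the $j$th with law $\sum_ih_j(i)P_i$.

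Let $\mathcal S$ be the event that the count vector lies in $J$. Let $V(H)$ be its probability, and put $u(H)=1-V(H)$. The function $V$ extends to a symmetric multilinear form. We use exponents for repeated arguments. With $\mathbf 1=(1,\ldots,1)$,

$$p=u(e_1,\ldots,e_n),\qquad \alpha=u((\mathbf 1/n)^n).$$

We have $V(\lambda^n)=n!\sum_{\mu\in J}w^\mu/\mu!$ with $w_l=\sum_i\lambda_iP_i(C_l)$. By (L1) and (L2), for any list $W$ of $n-m$ nonnegative vectors, the polynomial

$$f_W(\lambda)=V(W,(\lambda/m)^m)$$

is Lorentzian. Put $u_W=1-f_W$ and

$$\Phi_W(\lambda;d)=(\partial_df_W(\lambda))^2-f_W(\lambda)\,\partial_d^2f_W(\lambda).$$

**Lemma A.1.** *Let $h$, $R$ and the vectors in $W$ be nonnegative, with $W$ of the appropriate length in each statement.*

*(a) The sequence $v_j=V(W,h^j,R^{l-j})$, $0\le j\le l$, is log-concave with no internal zeros.*

*(b) If $B=V(W,\cdot,\cdot)$ and $B(R,R)>0$, then the form*

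$$\Gamma(d,d')=B(d,R)B(d',R)/B(R,R)-B(d,d')$$

*is positive semidefinite.*

*(c) For every $d\in\mathbb R^n$, the polynomial $\Phi_W(\cdot\,;d)$ has nonnegative coefficients.*

*Proof.* Parts (a) and (b) follow from (L2) and (L3).

For (c), the polynomial $f_W(\lambda+s)f_W(\lambda+t)$ is Lorentzian in $(\lambda,s,t)\in\mathbb R^{3n}$. Fix a monomial in $\lambda$ of degree $2m-2$. Its coefficient is a quadratic form $\omega(s,t)$, which is Lorentzian by (L2) and is invariant under exchanging $s$ and $t$.

If $\omega\ne0$, it is positive at $(\mathbf 1,\mathbf 1)$. By the invariance, $(d,-d)$ is $\omega$-orthogonal to $(\mathbf 1,\mathbf 1)$. Hence $\omega(d,-d)\le0$ by (L3). Finally, the part of $f_W(\lambda+d)f_W(\lambda-d)$ that is quadratic in $d$ equals $-\Phi_W(\lambda;d)$. ∎

Two-copy arguments like that for (c) are also used for coefficientwise versions of Mason's conjecture on matroids. We claim no novelty for this lemma.

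### A.2 The pooling inequality

*Pooling* a design $H$ means partitioning its positions into blocks and replacing each $h_j$ by the average over its block. The pooled design $H'$ can be sampled as follows. Choose independent indices $L_j$, uniform on the block of $j$, and draw observation $j$ using $h_{L_j}$. In this experiment, define

$$x_i=\mathbb E\big[\#\{j:L_j=i\}-1;\ \mathcal S^c\big].$$

**Lemma A.2.** *If $a=u(H')\le0.05$, then*

$$u(H)\le a+\min\Big\{2a^{3/2},\ \frac{\|x\|^2}{2-5\sqrt a}\Big\},\qquad \|x\|\le a\log(e/a).$$

*In particular, $u(H)\le a+Ca^{1.9}$ for an absolute constant $C$.*

*Proof.* We first reproduce Gurvits' argument. For nonnegative vectors $h_j$, put

$$\mathrm{cap}_l=\inf_{t_1,\ldots,t_l>0}\frac{V\big((l^{-1}\sum_{j\le l}t_jh_j)^l,h_{l+1},\ldots,h_n\big)}{t_1\cdots t_l}.$$

Then $\mathrm{cap}_1=V(h_1,\ldots,h_n)$. We claim that $\mathrm{cap}_l\le\mathrm{cap}_{l-1}$.

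Fix $t_1,\ldots,t_{l-1}$, and let $R=(l-1)^{-1}\sum_{j<l}t_jh_j$ and $v_j=V(h_l^j,R^{l-j},h_{l+1},\ldots,h_n)$. With $T\sim\mathrm{Bin}(l,1/l)$, the claim follows from

$$\inf_{t>0}\mathbb E[v_Tt^{T-1}]\le v_1.$$

If $v_1>0$, log-concavity gives $t>0$ such that $v_jt^{j-1}\le v_1$ for all $j$. If $v_1=0$, then either $v_0=0$ or $v_j=0$ for all $j\ge1$, and we let $t\to0$ or $t\to\infty$. This proves the claim.

Apply the claim to each block in turn. By homogeneity, we may take the product of the weights in each block to be 1. This gives

$$V(H)\ge\inf_{\theta}\ \inf_{\sigma\ge0}\ \mathbb E[e^{\sigma Z};\mathcal S],\qquad Z=\sum_j\theta_{L_j}, \tag{1}$$

where $\theta$ ranges over unit vectors that are centered on each block. If there is no such vector, then $H=H'$ and the lemma is trivial.

The summands of $Z$ are independent with mean zero. Therefore

$$\mathbb EZ=0,\qquad \mathbb EZ^2=1,\qquad \mathbb EZ^4\le3+\sum_i\theta_i^4\le4,\qquad \mathbb Ee^Z\le\exp\sum_i(e^{\theta_i}-1-\theta_i)\le e.$$

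Let $M=\mathbb E[Z;\mathcal S^c]=\langle x,\theta\rangle$. Jensen's inequality, conditionally on $\mathcal S^c$, gives $M\le a\log(e/a)$. Since $x$ is centered on each block, this proves the bound on $\|x\|$.

Put $S=\mathbb E[Z^2;\mathcal S]$ and $r=(\mathbb E[Z^4;\mathcal S]/S)^{1/2}$. Define $t\in[0,1]$ by $4t^2=\mathbb E[Z^4;\mathcal S^c]$. Hölder's inequality and $a\le0.05$ give

$$M^2\le2ta^{3/2},\qquad S\ge1-2t\sqrt a,\qquad |M|r\le1.8\sqrt{a(1-t^2)}<S. \tag{2}$$

The function $\phi(\sigma)=\mathbb E[e^{\sigma Z};\mathcal S]$ has $\phi(0)=1-a$ and $\phi'(0)=-M$. By the Jensen and Cauchy–Schwarz inequalities,

$$\phi''(\sigma)\ge S\exp(\sigma\mathbb E[Z^3;\mathcal S]/S)\ge Se^{-\sigma r}.$$

If $M\le0$, then $\phi\ge1-a$. Otherwise put $y=Mr/S\in(0,1)$. Integrating twice and minimizing over $\sigma$ yields

$$1-a-\inf\phi\le\frac S{r^2}\{y+(1-y)\log(1-y)\}\le\frac S{r^2}\,\frac{y^2}{2-y}=\frac{M^2}{2S-Mr}.$$

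By (2), the denominator is at least $2-\sqrt a\,(4t+1.8\sqrt{1-t^2})$, which is at least $2-5\sqrt a$. It is also at least

$$2-0.895\,t-0.403\sqrt{1-t^2}\ge t,$$

because $1.895^2+0.403^2<4$. Together with (1), $M\le\|x\|$ and $M^2\le2ta^{3/2}$, these two bounds prove the lemma. ∎

Pooling $(e_1,\ldots,e_n)$ into a single block proves inequality (i).

### A.3 Perturbing a pooled sample

**Lemma A.3.** *Let $W$ be a list of $n-m$ probability vectors, and let $L\ge1$. Let $\lambda\ge0$ have sum $m$ and nonzero coordinates at least $1/L$. Let $d,d'$ be centered, supported on the support of $\lambda$, and of norm at most $L$. There is a constant $C_L$ such that:*

*(a) $|\partial_d^{\,j}u_W(\lambda+d')|\le C_L\,u_W(\lambda)^{0.95}$ for $j=0,1,2$;*

*(b) if $\lambda+d'\ge0$, then $\Phi_W(\lambda+d';d)\le C_L\,\Phi_W(\lambda;d)^{0.95}$.*

*Proof.* (a) Let $\zeta$ be a centered complex vector supported on the support of $\lambda$, with $\|\zeta\|\le2L$. Put $s_i=\zeta_i/\lambda_i$. If $L_1,\ldots,L_m$ are the labels drawn from $\lambda/m$, then

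$$u_W(\lambda+\zeta)=\mathbb E\Big[\prod_{j\le m}(1+s_{L_j});\ \mathcal S^c\Big].$$

The variables $s_{L_j}$ have mean zero and are bounded by $2L^2$, and $m\,\mathbb E|s_{L_1}|^2\le4L^3$. Hence $\mathbb E|1+s_{L_1}|^{20}\le1+C_L/m$. Hölder's inequality gives $|u_W(\lambda+\zeta)|\le C_Lu_W(\lambda)^{0.95}$. Cauchy's estimates then give the bounds on the derivatives.

(b) On the support of $\lambda$, put $s_i=d_i'/\lambda_i$ and $\lambda_i''=\lambda_i\{(1+s_i)^{20}+s_i^2\}$. Set $\lambda''_i=0$ elsewhere. Then $\lambda_i+d_i'\le\lambda_i^{0.95}(\lambda_i'')^{0.05}$. By Lemma A.1(c) and Hölder's inequality,

$$\Phi_W(\lambda+d';d)\le\Phi_W(\lambda;d)^{0.95}\,\Phi_W(\lambda'';d)^{0.05}.$$

The sum of $\lambda''$ lies in $[m,m+C_L]$, and its nonzero coordinates are at least $2^{-20}/L$. Since $\Phi_W$ is homogeneous of degree $2m-2$, rescaling $\lambda''$ to have sum $m$ changes it by a bounded factor. Part (a), applied at the rescaled point with a larger $L$, shows that $\Phi_W(\lambda'';d)\le C_L$. ∎

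### A.4 Proof of inequality (ii)

We may assume that $n\ge2$ and $p>\alpha>0$. All constants below are absolute. All $o(\cdot)$ terms refer to $\alpha\to0$, uniformly in $n$, $J$ and the laws $P_i$.

Call a design *intermediate* if it is obtained from $(e_1,\ldots,e_n)$ by at most two poolings. Pooling it completely gives the i.i.d. design. Lemma A.2 and $p>\alpha$ therefore imply

$$u(H)=\alpha+O(\alpha^{1.9})\qquad\text{for every intermediate design }H. \tag{3}$$

Let $g$ be the centered vector such that $\partial_du_\emptyset(\mathbf 1)=\langle g,d\rangle$ for all centered $d$. Relabel so that $g_1$ is its largest coordinate, and put

$$\nu=1-1/n,\qquad \beta=g_1/\nu\ge0,\qquad z=g-\beta(e_1-\mathbf 1/n).$$

Then $z$ is centered, $z_1=0$ and $\max_iz_i\le\beta$.

Let $R=(\mathbf 1-e_1)/(n-1)$, and define

$$\alpha_0=u(R^n),\qquad\alpha_1=u(e_1,R^{n-1}).$$

Apply Lemma A.2 to the pooling of labels $2,\ldots,n$. This gives

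$$p\le\alpha_1+(\tfrac12+o(1))\|x\|^2. \tag{4}$$

Here $x$ is centered, $x_1=0$, and $\langle x,d\rangle=-V(e_1,d,R^{n-2})$ for centered $d$ with $d_1=0$. We bound $\psi_n(\alpha)-\alpha_1$ from below, and then show that the last term of (4) is no larger.

**Step 1: the first label.** Let $v_j=V(e_1^j,R^{n-j})$ and $T\sim\mathrm{Bin}(n,1/n)$, so that $1-\alpha=\mathbb Ev_T$. Since $\mathbb P(T=0)\ge1/4$, we have $\alpha_0\le4\alpha$.

Put $r=v_1/v_0$ and $\kappa=v_1^2/v_0-v_2\ge0$. Log-concavity gives $v_j\le v_0r^j$, and $\mathbb P(T=2)\ge1/6$. Thus

$$\alpha\ge\alpha'+\kappa/6,\qquad\text{where}\quad\alpha'=1-v_0\{1+(r-1)/n\}^n=O(\alpha).$$

The derivative of $\psi_n$ is at least $1/2$ near zero, so $\psi_n(\alpha)\ge\psi_n(\alpha')+\kappa/12$. With $\ell=-\log v_0$, direct calculation gives

$$\psi_n(\alpha')-\alpha_1=(n-1)(1-e^{-\ell/n})-(1-\alpha_1)(e^{\nu\ell}-1)\ge\nu\ell(\alpha_1-\ell/2)-C\ell^3.$$

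Using (3), we obtain

$$\psi_n(\alpha)-\alpha_1\ge\frac\nu2\,\alpha_0\{2\alpha-\alpha_0+o(\alpha)\}+\frac\kappa{12}. \tag{5}$$

**Step 2: the case $\alpha_0\le\alpha^{1.2}$.** Use Lemma A.1(b) with $B=V(R^{n-2},\cdot,\cdot)$. Then $\Gamma(e_1,e_1)=\kappa$.

Let $d$ be a centered unit vector with $d_1=0$. Lemma A.3(a), at $\lambda=nR$, bounds $|B(d,R)|$ and $\Gamma(d,d)$ by $C\alpha_0^{0.95}$. Moreover,

$$\langle x,d\rangle=\Gamma(e_1,d)-rB(d,R).$$

The Cauchy–Schwarz inequality for $\Gamma$ gives

$$\|x\|^2\le C\kappa\alpha_0^{0.95}+C\alpha_0^{1.9}\le o(1)(\kappa+\alpha\alpha_0).$$

By (4) and (5), $p\le\psi_n(\alpha)$ for small $\alpha$. From now on, assume that $\alpha_0>\alpha^{1.2}$.

**Step 3: intermediate designs have nearly the same gradient.** Let $(W,(\lambda/m)^m)$ be intermediate, with the nonzero coordinates of $\lambda$ at least $1/2$. We claim that

$$|\partial_du_W(\lambda)-\langle g,d\rangle|\le C\alpha^{1.4}\|d\| \tag{6}$$

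for every centered $d$ supported on the support of $\lambda$.

Take $\|d\|=1$ and set $\varphi(\xi)=u_\emptyset(\mathbf 1+\xi d)-u_W(\lambda+\xi d)$. The first design in this difference is the complete pooling of the second. At $\xi=\pm\sqrt\alpha$, its error probability is at most $2\alpha$ by Lemma A.3(a). Lemma A.2 then gives $\varphi(\pm\sqrt\alpha)\ge-C\alpha^{1.9}$.

Also $|\varphi(0)|\le C\alpha^{1.9}$ by (3), and $|\varphi''|\le C\alpha^{0.95}$ on $[-1,1]$ by Lemma A.3(a). Taylor's formula gives $|\varphi'(0)|\le C\alpha^{1.4}$, which is (6).

Applied to the design $(e_1,R^{n-1})$, this gives

$$\|x-z\|\le C\alpha^{1.4}. \tag{7}$$

**Step 4: flatness in a single label.** Let $(W,(\lambda/m)^m)$ be intermediate, with $m\ge2$ and all coordinates of $\lambda$ in $\{1/2,1\}$. By Lemma A.3(a), for centered directions $d$ and centered perturbations of $\lambda$ of bounded norm,

$$\partial_d^2u_W=\Phi_W(\cdot\,;d)+O(\alpha^{1.9}). \tag{8}$$

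For a probability vector $h$, write $\Delta_h=h-\lambda/m$.

Suppose that $\lambda_i=1$ and that the design $H^{(i)}=(W,e_i,((\lambda-e_i)/(m-1))^{m-1})$ is also intermediate. Put $\Delta=\Delta_{e_i}$ and $\lambda(t)=\lambda-t\,m\Delta/(m-1)$. Differentiating $V(W,\lambda/m+t\Delta,(\lambda(t)/m)^{m-1})$ in $t$ and integrating over $[0,1]$ gives

$$u_W(\lambda)-u(H^{(i)})=\Big(\frac m{m-1}\Big)^2\int_0^1t\,\partial_\Delta^2u_W(\lambda(t))\,dt.$$

The left side is $O(\alpha^{1.9})$ by (3), and $\Phi_W\ge0$ along the path. By (8), there is $t_0\in[1/4,1/2]$ with $\Phi_W(\lambda(t_0);\Delta)\le C\alpha^{1.9}$. Since $\lambda(t_0)\ge\lambda/2$, Lemma A.3(b) yields

$$\Phi_W(\lambda(t);\Delta_{e_i})\le C\alpha^{1.8}\qquad\text{for all }t\in[0,1]. \tag{9}$$

For the i.i.d. design and $i=1$, we have $\lambda(1)=nR$. Taylor's formula, (8) and (9) therefore give

$$\alpha_0=\alpha-\beta+O(\alpha^{1.8}). \tag{10}$$

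The next two steps prove

$$\|z\|^2\le0.6\,\nu\alpha_0(2\beta+\alpha_0). \tag{11}$$

This is trivial if $z=0$, so assume otherwise.

**Step 5: a design that is flat in many directions.** Set $\delta=1/100$. Sort the labels $i\ge2$ with $|z_i|\le\delta\|z\|$ by the value of $z_i$. Group them into consecutive disjoint pairs, leaving one out if necessary. At most $\delta^{-2}+2$ labels remain unpaired, including label 1.

For a pair $k=\{i,i'\}$, put

$$w_k=\frac{e_i+e_{i'}}2,\qquad \bar z_k=\frac{z_i+z_{i'}}2,\qquad \pi_k=\frac{z_i^2+z_{i'}^2}{\|z\|^2}.$$

For a set $A$ of pairs, let $H_A$ be the design $(W,(\lambda/m)^m)$ with

$$W=(w_k)_{k\in A},\qquad m=n-|A|,\qquad\lambda=\mathbf 1-\sum_{k\in A}w_k.$$

It is intermediate: first pool each pair in $A$, then pool everything except one copy of each $w_k$. Note that $|A|\le m-1$ and $m-1\ge(n-1)/2$.

Choose $A$ to maximize $u(H_A)+\alpha^{1.8}\sum_{k\in A}\pi_k$. Compare $A$ with the set of all pairs, using (3), and with each set $A\setminus\{k\}$. This gives

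$$\sum_{k\notin A}\pi_k\le C\alpha^{0.1},\qquad \sum_{k\in A}\{u(H_{A\setminus\{k\}})-u(H_A)\}\le\alpha^{1.8}. \tag{12}$$

From now on, $W$, $m$ and $\lambda$ refer to this choice of $A$.

For $k\in A$, put $\eta_k=\partial_{\Delta_{w_k}}f_W(\lambda)$. If $\sum_k\theta_k^2\le1$, then $\|\sum_k\theta_k\Delta_{w_k}\|\le2$, because $\|\lambda\|^2\le m$ and $|A|\le m$. Lemma A.3(a) therefore gives

$$\sum_{k\in A}\eta_k^2\le C\alpha^{1.9}. \tag{13}$$

Fix $k\in A$, and now let $v_j=V((w_l)_{l\in A\setminus\{k\}},w_k^j,(\lambda/m)^{m+1-j})$. Then $v_1=V(H_A)$ and $v_2-v_1=\eta_k$. Also $V(H_{A\setminus\{k\}})=\mathbb Ev_T$, where $T\sim\mathrm{Bin}(m+1,1/(m+1))$.

With $r=v_2/v_1=1+o(1)$, log-concavity gives $v_j\le v_1r^{j-1}$ for all $j$. Further, $\mathbb P(T=3)\ge1/50$ and $\mathbb Er^{T-1}\le e^{r-1}/r\le1+(r-1)^2$. Consequently,

$$u(H_{A\setminus\{k\}})-u(H_A)\ge\frac{v_2^2-v_1v_3}{50}-2\eta_k^2.$$

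On the other hand,

$$\Phi_W(\lambda;\Delta_{w_k})=\frac{m-1}m(v_2^2-v_1v_3)+\frac{\eta_k^2}m.$$

Sum over $k\in A$ and use (12) and (13). Step 4 applies to each unpaired label, so (9) then gives

$$\sum_{k\in A}\Phi_W(\lambda;\Delta_{w_k})+\sum_{i\text{ unpaired}}\Phi_W(\lambda;\Delta_{e_i})\le C\alpha^{1.8}. \tag{14}$$

**Step 6: nonnegativity limits the slope.** Define

$$y=\sum_{i\text{ unpaired}}z_ie_i+\sum_{k\in A}2\bar z_kw_k.$$

The gaps $|z_i-z_{i'}|$ within the sorted pairs sum to at most $2\delta\|z\|$. By (12), for small $\alpha$,

$$\|z-y\|^2\le(2\delta^2+C\alpha^{0.1})\|z\|^2\le4\delta^2\|z\|^2.$$

Since $z$ is centered and $z_1=y_1=0$, it follows that $|\sum_iy_i|\le2\delta\sqrt{n-1}\,\|z\|$. Set

$$t=\min\Big\{\frac{0.9}{\nu\max_iz_i},\ \frac2{\|z\|}\Big\},\qquad c=\frac{1+t\sum_iy_i}{m-1},\qquad d=-e_1-ty+c(\lambda-e_1).$$

Then $0.9\le t\|z\|\le2$ and $1/\nu-8\delta\le1+c\le3$. The vector $d$ is centered and has bounded norm.

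We next check that $\lambda+d=(1+c)(\lambda-e_1)-ty$ is nonnegative. Its first coordinate is zero. Its other unpaired coordinates are at least $0.1/\nu-8\delta>0$. Its paired coordinates are at least $(1+c)/2-2\delta>0$.

Moreover,

$$d=-(1+c)\Delta_{e_1}-t\sum_{i\text{ unpaired}}z_i\Delta_{e_i}-2t\sum_{k\in A}\bar z_k\Delta_{w_k},$$

because the two sides are centered and differ by a multiple of $\lambda$. The coefficients in this expansion have a bounded sum of squares, and $\Phi_W(\lambda;\cdot)$ is positive semidefinite. Hence (14) gives $\Phi_W(\lambda;d)\le C\alpha^{1.8}$.

By Lemma A.3(b) and (8), $\partial_d^2u_W\le C\alpha^{1.7}$ on the segment from $\lambda$ to $\lambda+d$. Taylor's formula, (3) and (6) yield

$$0\le u_W(\lambda+d)\le\alpha+\langle g,d\rangle+C\alpha^{1.4}. \tag{15}$$

Now

$$\langle g,d\rangle=-\beta-t\langle z,y\rangle-c\sum_{k\in A}\bar z_k,\qquad\langle z,y\rangle\ge(1-2\delta)\|z\|^2.$$

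Since $|\sum_{k\in A}\bar z_k|\le\min(\delta|A|,\sqrt{|A|})\,\|z\|$, we also have

$$\Big|c\sum_{k\in A}\bar z_k\Big|\le\delta\|z\|+2\sqrt2\,\delta t\|z\|^2\le4\delta t\|z\|^2.$$

Thus (10) and (15) give $0.94\,t\|z\|^2\le\alpha_0+C\alpha^{1.4}$. As $\alpha_0>\alpha^{1.2}$, this implies $t\|z\|^2\le1.08\,\alpha_0$ for small $\alpha$.

By the definition of $t$, either $\|z\|^2\le1.2\,\nu\beta\alpha_0$ or $\|z\|\le0.54\,\alpha_0$. Since $\nu\ge1/2$, each alternative implies (11).

**Conclusion.** By (10), $2\beta+\alpha_0=2\alpha-\alpha_0+o(\alpha)$, and this is at least $\alpha-o(\alpha)$. Also $\alpha^{2.8}=o(\alpha\alpha_0)$. Therefore (4), (7) and (11) give

$$p-\alpha_1\le(0.3+o(1))\,\nu\alpha_0(2\alpha-\alpha_0).$$

By (5),

$$\psi_n(\alpha)-\alpha_1\ge(0.5-o(1))\,\nu\alpha_0(2\alpha-\alpha_0).$$

Hence $p\le\psi_n(\alpha)$ whenever $\alpha$ is below an absolute constant $\alpha_*$, which we take to be at most $0.05$. ∎

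## Appendix B: Proofs of the remaining results

### B.1 Proof of Theorem 1.1

Write $I_j=I_j^+\cap I_j^-$, where $I_j^+$ is closed under increasing a point and $I_j^-$ is closed under decreasing a point. Replace $I_j^+$ by $\bigcap_{i\le j}I_i^+$ and $I_j^-$ by $\bigcap_{i\ge j}I_i^-$. This does not change the event defined by the band.

After this replacement, if $i<j$, $x\le y$, $y\in I_i$ and $x\in I_j$, then $x\in I_i$ and $y\in I_j$. Any one-to-one assignment of the observations to intervals containing them can therefore be sorted. So the band holds exactly when such an assignment exists.

Let $C_1,\ldots,C_q$ be the partition generated by the intervals. The count vectors that admit an assignment form the support of

$$\prod_{j=1}^n\ \sum_{l:\,C_l\subset I_j}w_l.$$

This support is M-convex by (L1) and (L2), so Theorem 2.1 applies. Equality was shown in Section 3.2. ∎

### B.2 Proof of Corollaries 2.1 and 2.2

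Take standard uniform variables $\xi_i$, independent of each other and of the data. Put

$$U_i=1-F_n(X_i-)-\xi_i\{F_n(X_i)-F_n(X_i-)\}.$$

Apply the randomized probability integral transform to an observation with a uniformly chosen label. It shows that the independent variables $U_i$ have a uniform average law, and that $X_i=Q(U_i)$ almost surely.

Theorem 1.1 applies to the event $\mathcal E=\{a_j\le U_{j:n}\le b_j\text{ for all }j\}$. Write $X_{(j)}=X_{n-j+1:n}$. On $\mathcal E$,

$$Q(b_j)\le X_{(j)}\le Q(a_j). \tag{16}$$

Since $Y_{(j+N)}\le X_{(j)}\le Y_{(j-N)}$, Corollary 2.1 follows.

For Corollary 2.2, apply Theorem 1.1 to two bands for the $U_i$. The first is the Kolmogorov–Smirnov band, whose i.i.d. error probability is at most $2e^{-2x^2}$ [Massart, 1990]. The second requires $U_{j:n}\ge\alpha j/n$ for all $j$, and has i.i.d. error probability $\alpha$ [Daniels, 1945]. Finally, $1-\widehat F_n(t)=n^{-1}\#\{i:U_i<\overline F_n(t)\}$ for all $t$, almost surely. ∎

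### B.3 Proof of Theorems 2.2 and 2.3

**The constant $\tau$ is bounded.** By Rényi's representation, $(-\log U^*_{j:n})_j$ has the law of $(\sum_{i=j}^nE_i/i)_j$, with i.i.d. standard exponential $E_i$. The $j$th sum has mean within $1/j$ of $\log(n/j)$ and variance at most $2/j$.

Apply Kolmogorov's maximal inequality on each block $2^l\le j<2^{l+1}$. For $\tau\ge2$, the i.i.d. error probability of $\mathcal B(K)$ is at most

$$\frac C{\tau^2}\sum_{0\le l\le\log_2K}\{1+\min(l,\log_2K-l)\}^{-2}\le\frac{C'}{\tau^2}.$$

Hence $\tau$ and all the $\varepsilon_j$ are bounded by an absolute constant. If $c$ is small enough, all the $b_j$ with $j\le K$ are at most $s_0$.

We work on $\mathcal E$, which has probability at least $1-0.036-2(0.036)^{3/2}>0.95$.

**Upper bound in Theorem 2.2.** Let $Q'$ be in the confidence set, with parameters $c_0'$ and $\gamma'$. For $j\in\{3k,6k\}$, (16) gives

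$$Q'(b_j)\le X_{(j-2N)}\le Q(a_{j-2N}),\qquad Q'(a_j)\ge X_{(j+2N)}\ge Q(b_{j+2N}).$$

All these ranks lie in $[k,8k]$. The logarithm of each argument is therefore $\log(j/n)+O(k^{-1/2}+N/k)$.

It follows that the affine function $y\mapsto c_0'-c_0-(\gamma'-\gamma)y$ is $O(r)$ at both $\log(3k/n)$ and $\log(6k/n)$. Its slope is thus $O(r)$, and evaluating it at $\log s$ gives the quantile bound. For the rate $r_n$, take $k$ of order

$$\max\{n^{-2\rho/(1-2\rho)},\ n(N/n)^{1/(1-\rho)}\}.$$

**Upper bound in Theorem 2.3.** Both $\log Q$ and $\log Q'$ are 1-Lipschitz functions of $\log s$ on $(0,s_0]$, and both $Q$ and $Q'$ satisfy (16). For $1\le j\le k$ and $j/n\le s\le\min(j+1,k)/n$, this gives

$$|\log\{Q'(s)/Q(s)\}|\le2(\varepsilon_j+1/j).$$

The integrals of $Q$ and $Q'$ over $(0,1/n)$ are at most $CQ(1/n)/n$. Finally, $Q(j/n)\le(k/j)^\gamma\,\mathrm{ES}(Q)$. Therefore

$$\Big|\frac{\mathrm{ES}(Q')}{\mathrm{ES}(Q)}-1\Big|\le Ck^{\gamma-1}\sum_{j=1}^kj^{-\gamma-1/2}\{1+\log\min(j,k/j)\}.$$

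The sum is $O(k^{1/2-\gamma})$ if $\gamma<1/2$, and it is $O(1)$ if $\gamma>1/2$.

**Lower bounds.** Suppose that two data distributions are within $0.1$ in total variation. An interval with 95% coverage under both contains both targets with probability at least $0.8$ under either. We compare $Q_0(s)=s^{-\gamma}$ with

$$Q_{t,\delta}(s)=s^{-\gamma}\min(1,s/t)^{-\delta}.$$

The two laws agree below $t^{-\gamma}$. Above that point they are conditionally Pareto, with indices $\gamma$ and $\gamma+\delta$. For $|\delta|\le\gamma/2$, the Kullback–Leibler divergence between the samples is at most $C_\gamma nt\delta^2$. Below, $\epsilon>0$ is a sufficiently small constant.

For Theorem 2.2, take $\delta=\epsilon t^{-\rho}$. Then $Q_{t,\delta}\in\mathcal H(\rho,D)$, because $\log_+(s/t)\le(s/t)^{-\rho}/|\rho|$. The choice $t=n^{-1/(1-2\rho)}$ and Pinsker's inequality give the first term of $r_n$.

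If $N\ge1$, take instead $t=N/(10n)$. Under the quantile coupling, the two samples differ in $\mathrm{Bin}(n,t)$ positions. With probability at least $0.9$, they can therefore be made identical by $N$ replacements. This gives the second term of $r_n$.

For Theorem 2.3, take $t=k/n$ and $\delta=-\epsilon/\sqrt k$. This alternative belongs to $\mathcal P(\bar\gamma)$ and changes the Expected Shortfall by a relative amount of order $k^{-1/2}$. The alternative $\min\{Q_0(s),Q_0(0.1/n)\}$ also belongs to $\mathcal P(\bar\gamma)$. Its sample is within $0.1$ of the Pareto sample in total variation, and it changes the Expected Shortfall by the relative amount $\gamma(0.1/k)^{1-\gamma}$. ∎
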